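# Minimum Cost Path Problem for Vehicles with Several Energy Sources: An FPTAS for Any Fixed Number under Uniform Consumption Rates, and Undecidability for Five under Road-Dependent Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cheapest trip of a hybrid vehicle that carries $k$ interchangeable energy sources in bounded tanks. The vehicle moves in a directed network, may revisit nodes, and gains energy only at refueling and switching stations. We show that the complexity of the problem turns on whether consumption per mile depends on the road. (1) If each source has one rate on all roads, feasibility can be decided in $2^{O(k)}$ times polynomial time, and the exponent cannot be $o(k)$ under the Exponential Time Hypothesis. (2) Under the same assumption, there is a fully polynomial time approximation scheme (FPTAS) for every fixed $k$. It handles station-dependent linear prices, stopping costs and quadratic battery degradation, and it violates no capacity. (3) If rates may depend on the road, feasibility is undecidable for $k=5$, even when all rates lie in $[1,1+\eta]$ for an arbitrarily small $\eta>0$.

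*Keywords:* hybrid vehicles, minimum cost path, approximation schemes, fixed-parameter tractability, undecidability

## 1. Introduction

A hybrid vehicle can cover a mile with any of the energy sources it carries. A plug-in hybrid electric vehicle (PHEV) has two sources, and a second fuel or a separately switchable battery pack adds more. Each source has its own tank, stations and prices, so the route, the purchases and the drive modes must be chosen together.

With one source, minimizing the fuel bill is polynomially solvable (Khuller et al. 2007, Lin et al. 2007, Dorfman et al. 2024). Arslan et al. (2015) introduced the problem with two sources, each described by one average rate of consumption per mile. They proved it NP-hard, added stopping, depreciation and degradation costs, and gave an integer program and heuristics. They traced the difficulty to the second drive mode. This raises two questions: how does the difficulty grow with the number of sources, and how much depends on the use of average rates?

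Published guarantees concern at most two sources. Nejad et al. (2017) choose a route and drive modes under one resource constraint. Schwan and Strehler (2016) give an FPTAS for a bounded battery and unlimited fuel under conditions that exclude cycles. Merting et al. (2015) approximate walks with one rechargeable resource. Chau et al. (2017) include stations for both sources and obtain a pseudo-polynomial algorithm. These models allow consumption to vary from road to road.

Problems with several resources usually admit no approximation at all. Finding a path that meets two additive budgets is already NP-hard (Garey and Johnson 1979). For resources that can be reloaded but not interchanged, the algorithm of Brázdil et al. (2012) is polynomial only in the product of the capacities. A similar obstacle seems to arise here. After a fill-up the state of a PHEV is one number, but with three or more tanks it is a vector, and rounding any coordinate can destroy feasibility.

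We show that interchangeability removes this obstacle when rates are uniform, and that an arbitrarily small departure from uniform rates can rule out every algorithm. Our contributions are as follows:

- For uniform rates and every fixed $k$, we give an FPTAS that respects all capacities exactly. The exponent of the network size does not depend on $k$ (Theorem 2).
- For uniform rates, we decide feasibility in $2^{O(k)}$ times polynomial time and give a matching conditional lower bound (Theorem 2 and Proposition 1).
- For road-dependent rates, we prove that feasibility is undecidable with five tanks. This holds although every source is usable on every road and all rates are arbitrarily close to 1 (Theorem 1).

The main step behind the algorithm is that the $k$ tanks can be simulated by a stack of $O(k)$ numbers, of which only the top two ever interact.

Several ingredients are borrowed. The fill-or-empty exchange argument is that of Khuller et al. (2007) and Lin et al. (2007). Earliest-deadline-first scheduling and its stack-like behavior are classical (Horn 1974, Baker 1991). So is label trimming (Hassin 1992, Papadimitriou and Yannakakis 2000). Describing long runs by a few iterated cycles is standard for counter systems (Blondin et al. 2015).

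Undecidability is known for other energy models (Ésik et al. 2013, Bouyer et al. 2014), and storing a number together with its negative is a familiar device in that area. Our construction must also cope with a driver who can draw on any tank at any time, at almost no loss.

## 2. Minimum Cost Path Problem with $k$ Sources (MCPP-$k$)

**Definition 1.** A *vehicle* has tanks $f=1,\dots,k$. Tank $f$ has a capacity $Q_f>0$, an initial level $S_f\in[0,Q_f]$ and a required final level $T_f\in[0,Q_f]$.

**Definition 2.** A *network* is a directed multigraph $G=(N,A)$ with an origin $s$ and a destination $t$. Each arc $a$ has a fixed cost $c_a$ and is of one of three kinds.

- A *road arc* has a length $d_a$ and rates $\rho_{af}>0$. The driver chooses mileages $u_f\ge0$ with $\sum_f u_f=d_a$, and tank $f$ loses $\rho_{af}u_f$.
- A *refueling arc* for tank $f$ adds any amount $b\ge0$ to it, at the further cost $h_a(b)=p_ab$.
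- A *switching arc* for tank $f$ raises its level to $Q_f$. If this adds $b$, the further cost is $h_a(b)=p_ab+q_ab^2$. We require $q_a=0$ whenever $p_a=0$.

All data are nonnegative rationals. The rates are *uniform* if $\rho_{af}$ does not depend on $a$.

**Definition 3.** A *plan* is a finite walk from $s$ to $t$ together with the choices made on each traversal. It is *feasible* if every tank $f$ stays in $[0,Q_f]$ and ends at level at least $T_f$. MCPP-$k$ asks for a feasible plan of minimum cost.

The extended problem of Arslan et al. (2015) is a case of MCPP-2 with uniform rates. Depreciation is part of $c_a$, and degradation is part of $h_a$. A stop is an arc of length zero that carries the stopping cost and leads to a copy of the node, where the refueling and switching arcs are attached as loops.

### 2.1. Undecidability

A two-counter machine is a finite program with two kinds of instruction: increment a counter, or branch on whether a counter is zero and decrement it if it is not. It is undecidable whether such a machine halts when started with both counters at zero (Minsky 1967).

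**Theorem 1.** *For every $\eta>0$, feasibility of MCPP-5 is undecidable, even if all rates lie in $[1,1+\eta]$.*

*Proof.* Fix rationals $\theta$ and $R$ with $1<1/\theta<R\le1+\eta$. Fix an integer $g$ such that $\tau=\theta^g\le1/10$. All five tanks have capacity 10 and required final level 0, and all costs are zero.

The network will be the flow chart of a nondeterministic program. Each node designates at most four tanks as named *registers*, and the other tanks are *spare*. The *value* of a register is its level minus 5.

*Instructions.* Let $I$ be a set of registers and let $Y$ be the sum of their values. The other registers are *bystanders*. Let $\sigma\ge1$ be the number of spare tanks.

An instruction consists of switching arcs that fill the spare tanks, followed by one road arc. Afterwards the tanks in $I$ become spare. On the road arc, spare tanks have rate 1 and bystanders have rate $R$. Let $e\ge0$ be the total amount that the driver withdraws from bystanders.

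- *Assignment* $z:=\alpha Y+c$, with $\alpha\in\{1,\theta\}$ and $|c|\le4$. One spare tank becomes the register $z$. The tanks in $I$ have rate $1/\alpha$, and the length is $10(\sigma-1)+5\alpha|I|+5-c$. The tanks other than $z$ supply at most $10(\sigma-1)+\alpha(5|I|+Y)+e/R$ miles, so
$$z\le \alpha Y+c+e/R. \tag{1}$$
- *Test* $Y=0$. The tanks in $I$ have rate 1, and the length is $10\sigma+5|I|$. A traversal implies
$$0\le Y+e/R. \tag{2}$$

An execution is *exact* if $e=0$ and (1) or (2) holds with equality. An exact assignment is possible whenever $|\alpha Y+c|\le5$: empty the tanks in $I$ and the other spare tanks, and take the rest from $z$. An exact test is possible whenever $Y=0$.

*Macros.* Between macros there are two registers, $x$ and $\bar x$. A macro first creates $y:=0$ and $\bar y:=0$. It then performs a sequence of *paired steps*
$$y:=\alpha y+c;\qquad \bar y:=\alpha\bar y-c,$$
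where either $\alpha=1$ or $(\alpha,c)=(\theta,0)$. Executed exactly, these steps can add a constant to $y$ or multiply it by $\tau$. Using Horner's rule and cycles in the flow chart, a macro can therefore produce precisely the members of any one of the families
$$\{\tau^i+3\tau^j\},\quad\{1+3\tau^j\},\quad\{\tau^i+3\},\quad\{w(\tau^{i+1}-\tau^i)\}.$$
Here $i,j\ge0$ vary and $w\in\{\pm1,\pm3\}$ is fixed. All intermediate values lie in $[-4,4]$. For a family $F$, the macro ends in one of two ways.

- CHECK($F$) tests $x+\bar y=0$ and renames $y$ as $x$.
- ADD($F$) assigns $x:=x+y$ and then $\bar x:=\bar x+\bar y$.

The program starts with $x=4$ and $\bar x=-4$, runs macros, and finishes with the test $x+\bar x=0$, which leads to $t$.

*Every feasible plan is exact.* Let $\Phi$ be the sum of the values of all registers. Treat a paired step as one step. We show by induction that $\Phi\le0$ after each step, with equality only if all executions so far were exact. Initially $\Phi=0$.

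By (1), an assignment with $\alpha=1$ changes $\Phi$ by at most $c-e(1-1/R)$. The change equals $c$ only if the execution is exact. These constants are zero outside paired steps and cancel within them. A test changes $\Phi$ by $-Y-e$, which by (2) is at most $-e(1-1/R)$. This change is zero only if the execution is exact.

It remains to consider a paired step with $\alpha=\theta$. Before this step $x+\bar x\le0$, because this sum equaled $\Phi$ when the macro began and both registers have been bystanders since. Let $e$ now be the total bystander withdrawal in the two assignments. Each withdrawn unit adds $1/R$ to the bound (1). It also removes 1 from the final sum, or $\theta$ if it is taken from $\bar y$ during the first assignment. Hence the new sum satisfies
$$\Phi'\le (x+\bar x)+\theta(y+\bar y)-(\theta-1/R)\,e\le\theta\Phi\le0 .$$
Since $\theta>1/R$, the equality $\Phi'=0$ forces $\Phi=0$, $e=0$, and equality in both uses of (1). This completes the induction.

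After the final test no register remains, so $\Phi=0$. Thus every execution in a feasible plan is exact.

*Simulation.* Encode the counter values $(n_1,n_2)$ by $x=\tau^{n_1}+3\tau^{n_2}$. To increment the first counter, use ADD with $w=1$ and then CHECK($\{\tau^i+3\tau^j\}$). To decrement it, use $w=-1$ instead. For the second counter use $w=\pm3$. The zero branches are CHECK($\{1+3\tau^j\}$) and CHECK($\{\tau^i+3\}$).

Each check imposes an equation $P_1(\tau)+3P_2(\tau)=0$, where $P_1$ collects the terms of weight 1 and $P_2$ those of weight 3. Both are integer polynomials with coefficients in $[-2,2]$. A nonzero integer polynomial with coefficients in $[-8,8]$ cannot vanish at $\tau$, because $8\tau/(1-\tau)<1$. Thus $P_1+3P_2$ is the zero polynomial, and reduction modulo 3 gives $P_1=P_2=0$.

For an increment from $n$ to $n'$ this reads $X^n+X^{i+1}=X^i+X^{n'}$, so $i=n$ and $n'=n+1$. For a decrement it reads $X^n+X^i=X^{i+1}+X^{n'}$, so $n=i+1\ge1$ and $n'=n-1$. The other counter is unchanged. A zero branch can be passed only if its counter is zero.

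A feasible plan therefore follows the machine to its halting instruction. Conversely, a halting computation can be executed exactly, with all values in $[-4,4]$. □

### 2.2. Uniform Rates

For the rest of the paper the rates are uniform. We measure the content of each tank in miles, so all rates equal 1. After rescaling distance and money, all data are integers of at most $\beta\ge2$ bits, where $\beta$ is polynomial in the input length. Even now, the number of tanks matters.

**Proposition 1.** *With uniform rates and $k$ part of the input, feasibility is NP-hard. Under the Exponential Time Hypothesis it cannot be decided in $2^{o(k)}$ times polynomial time.*

*Proof.* Given a 3-CNF formula with $k$ clauses, take one empty tank of capacity 1 per clause, with required final level 0. For each variable in turn, the network offers two parallel paths, one per literal. The path of a literal has length zero and contains a refueling arc for every clause in which the literal occurs. A last road arc of length $k$ leads to $t$. It can be traversed exactly when the chosen literals satisfy all clauses. The hypothesis excludes 3-SAT algorithms that are subexponential in the number of clauses (Impagliazzo et al. 2001). □

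## 3. Solution Technique

**Theorem 2.** *Consider MCPP-$k$ with uniform rates.*

*(a) Feasibility can be decided in time $2^{O(k)}(\beta|A|)^{O(1)}$.*

*(b) For a feasible instance and $0<\varepsilon\le1$, one can find in time $(\beta/\varepsilon)^{O(k)}|A|^{O(1)}$ a feasible plan that costs at most $1+\varepsilon$ times as much as any feasible plan.*

Every feasible plan may be exponentially long (see the Appendix). The algorithm therefore returns a description built by concatenation and repetition, from which the plan is generated step by step.

Subsection 3.1 replaces purchases by lots of fixed size, and Subsection 3.2 arranges these lots on a stack. Subsection 3.3 treats a single stack entry. Subsection 3.4 applies that result at each height of the stack.

### 3.1. From Tanks to Lots

Divide the unit of distance by $K=\lceil2^\beta/\varepsilon\rceil$ and the unit of money by $K^2$. The data remain integral, and now $q_a\le\varepsilon p_a$ on every switching arc.

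A *purchase* is a traversal of a switching arc, or of a refueling arc with $b>0$. It is *anchored* if the tank is empty before it or full after it, and *floating* otherwise. Floating purchases occur only on refueling arcs.

**Lemma 1.** *For every feasible plan there is a feasible plan, costing at most $1+\varepsilon$ times as much, in which all amounts are integers and no two consecutive purchases for the same tank are both floating.*

*Proof.* Fix the walk. Its feasible choices are the flows in a network with integer bounds. Each road traversal is a sink with demand $d_a$. Each tank is a chain of storage arcs of capacity $Q_f$, with lower bound $Q_f$ after a switch and $T_f$ at the end.

Restrict each purchased amount to $[\lfloor b\rfloor,\lceil b\rceil]$, where $b$ is its present value, and replace $h_a$ by its chord over this interval. At $b$ the chord exceeds $h_a$ by at most $q_ab\le\varepsilon h_a(b)$. The resulting minimum cost flow problem has an integral optimum, and there the chords equal the true costs.

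Now suppose that two consecutive purchases for a tank are floating. Move one unit at a time from the dearer to the cheaper, breaking a tie arbitrarily, until one of them vanishes or becomes anchored. Each move is feasible and does not increase the cost. Only the levels between the two purchases change, so the number of floating purchases falls. Repeat until no such pair remains. □

Define the *menu*
$$B_f=\{0\}\cup\{\min(Q_f,\lfloor(1+\varepsilon)^i\rfloor): i\ge0\}.$$
Rounding an integer $b\le Q_f$ up to the menu multiplies $b$ by at most $1+\varepsilon$, and $h_a(b)$ by at most $(1+\varepsilon)^2$. Let $\mu=\max_f|B_f|$, so that $\mu=(\beta/\varepsilon)^{O(1)}$.

**Definition 4.** A *reset network* has $r$ initially empty *slots* and a directed graph with arc costs, an origin and a destination. Each arc is either "drive $d$" or "reset slot $i$ to $b$". A reset discards the old content of the slot. A walk from the origin to the destination is *feasible* if every drive can be paid for by withdrawals from the slots.

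**Lemma 2.** *One can construct a reset network with $2k$ slots, $|A|\mu^{O(k)}$ arcs and $O(\mu^3)$ reset amounts per slot, with the following properties. Every feasible walk yields a feasible plan of no greater cost. Every feasible plan yields a feasible walk costing at most $(1+\varepsilon)^3$ times as much.*

*Proof.* A *contract* for tank $f$ is a triple $(\ell,b,\ell')$ with
$$\ell\in B_f\cup\{S_f\},\qquad b\in B_f,\qquad \ell'\in(Q_f-B_f)\cup\{T_f\},\qquad D:=\ell+b-\ell'\ge0.$$
It governs a stretch of the trip that is divided into two halves. The amounts $u,v\ge0$ drawn from the tank in the two halves must satisfy
$$u\le\ell,\qquad v\le Q_f-\ell',\qquad u+v\le D. \tag{3}$$
Suppose that the tank starts at level at least $\ell$, and that between the halves we buy $b$, or as much of it as fits. Then (3) ensures that the level stays nonnegative and ends at no less than $\min(Q_f,\ell-u+b)-v\ge\ell'$.

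Put $U=\min(\ell,D)$, $V=\min(Q_f-\ell',D)$ and $W=\min(D,U+V)$. Then (3) says that $u\le U$, $v\le V$ and $u+v\le W$. Also $\max(U,V)\le W\le U+V$.

Give the tank two slots. When the contract starts, the *long* slot is reset to $U+V-W$ and the *short* slot to $W-V$. Between the halves, the short slot is reset to $W-U$. The slots can supply $(u,v)$ exactly when
$$(u-W+V)^++(v-W+U)^+\le U+V-W.$$
Expanding the positive parts shows that this is equivalent to (3).

A node of the reset network records a node of $G$ and, for each tank, its current contract and half. The moves are listed below. Each is accompanied by the resets just described, and a move with several resets is split into several arcs.

- A road arc $a$ becomes "drive $d_a$" at cost $c_a$. A refueling arc may also be used as "drive 0" at cost $c_a$.
- Tank $f$ enters its second half along one of its refueling arcs $a$, at cost $c_a+h_a(b)$. If $b=0$, it may instead do so anywhere at no cost.
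- Tank $f$ passes from the second half of a contract with final level $\ell'$ to a new contract with initial level $\ell$. This happens along one of its refueling or switching arcs $a$, at cost $c_a+h_a(b^*)$ with $b^*\in B_f$. Either $(\ell',\ell)=(Q_f-b^*,Q_f)$, or $a$ is a refueling arc and $(\ell',\ell)=(0,b^*)$.

The walk starts at $s$ by choosing contracts with $\ell=S_f$. It ends at $t$ with all contracts in their second halves and $\ell'=T_f$.

Given a feasible walk, draw from each tank what is drawn from its two slots. At each purchase buy the stated amount, or as much of it as fits. By induction, every contract starts at level at least $\ell$ and ends at level at least $\ell'$. On a switching arc the free room is at most $b^*$, so the tank is filled as required. The plan is feasible and costs no more than the walk.

Conversely, take a plan from Lemma 1 and cut the history of each tank at its anchored purchases. Each stretch contains at most one floating purchase, which separates its halves. If it contains none, put $b=0$. Round all purchases up to the menu. At an anchored purchase use $(Q_f-b^*,Q_f)$ if the tank is filled, and $(0,b^*)$ otherwise.

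In each stretch the true initial level is at most $\ell$, the true purchase is at most $b$, and the true final level is at least $\ell'$. Hence (3) holds and the walk is feasible. Rounding multiplies the cost by at most $(1+\varepsilon)^2$. □

### 3.2. From Lots to a Stack

**Definition 5.** A *stack network* is a directed graph with nonnegative integer arc costs in which each node has a *height*. A state is a node together with a stack of that height. An entry of the stack consists of a tag from a finite set and an integer in $[-M,M]$. There are two kinds of arc.

- A *push* places a specified entry on top.
- A *merge* requires specified tags on the top two entries, whose values are, say, $x$ and $y$. It replaces them by one entry with a specified tag and any integer value $z$ such that $\lambda\le z\le\min(\kappa,x+y)$. The interval $[\lambda,\kappa]\subseteq[-M,M]$ is the *window* of the arc.

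A *complete run* leads from an origin of height 0 to a destination of height 1.

**Lemma 3.** *Suppose a reset network has $m$ arcs, $r$ slots and at most $\nu$ reset amounts per slot, and that all lengths and amounts are integers at most $M$. It can be transformed into a stack network of size $m(\nu+2)^rr^{O(1)}$ and height at most $r+3$. Feasible walks and complete runs can be converted into each other at equal cost.*

*Proof.* A node of the stack network records the position in the reset network and a status for each slot: *fresh with amount $b$*, *open* or *void*. Initially all slots are void, and we push a bottom entry of value 0. Between operations, the stack holds this entry and one entry for each open slot, tagged by that slot.

An operation that leaves the stack unchanged is implemented by pushing 0 and merging with window $[0,M]$. The operations are as follows.

- *Reset slot $i$ to $b$.* This is allowed if $i$ is not open. The slot becomes fresh with amount $b$.
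- *Close.* The top entry is removed and its slot becomes void. To do this, push 0, merge with window $[0,0]$, and merge into the entry below with window $[0,M]$.
- *Drive $d>0$.* Push a *debt* of value $-d$. Then repeatedly select a slot and merge it with the debt. The slot is either the open slot directly below the debt or a fresh slot, whose amount is pushed first. There are two options for the merge.
  - With window $[-M,0]$, the result is the new debt and the slot becomes void.
  - With window $[0,M]$, the result is the entry of the slot, the slot is open, and the drive is over.

Drives of length zero change nothing. Resets and drives keep their costs, and closing is free. At the end all open slots are closed.

Given a complete run, let each selected slot pay as much of the current drive as it can. By induction, the entry of an open slot is at most its true content, and the debt is at most minus the unpaid distance. A merge with window $[0,M]$ therefore certifies that the drive is fully paid. So the walk is feasible.

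Conversely, fix a feasible walk. Each reset creates a *lot*, which expires at the next reset of the same slot. Lots that are never replaced expire after the end of the walk, in some fixed order. We claim that the walk can be paid for by always drawing on the nonempty available lot that expires first.

To see this, list the withdrawals by drive and, within a drive, by expiry. Take the lexicographically largest feasible list. Suppose some drive draws on a lot $Y$ while an available lot $X$ that expires earlier remains nonempty after that drive. Move a small amount of this withdrawal from $Y$ to $X$. If $X$ is now overdrawn, then some later drive draws on $X$. The lot $Y$ is still available there, and we move the same amount back from $X$ to $Y$. The list has increased, which is a contradiction.

Now follow this rule in the stack network, closing an open lot as soon as it is empty or expires. The open lots stay ordered by expiry, with the earliest on top, because a lot is selected only when it expires before all other nonempty available lots. Consequently, an open lot is the topmost open lot whenever it is selected and whenever it expires. All the required operations are therefore allowed, and we obtain a complete run. □

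### 3.3. A Single Stack Entry

**Definition 6.** A *counter network* has $n$ nodes, $m$ arcs, a start node and an integer start value in $[-M,M]$. An arc $e$ has an integer weight $w_e$, an integer window $[\lambda_e,\kappa_e]\subseteq[-M,M]$ and an integer cost in $[0,C]$, where $C\ge2$. It leads from value $x$ to any integer $z$ with
$$\lambda_e\le z\le\min(\kappa_e,x+w_e).$$
The *label* of a run is the triple $(v,c,x)$ of its last node, cost and last value. A set of runs is an *$\alpha$-cover* if, for every label $(v,c,x)$ of a run, the set contains a run with a label $(v,c',x')$ such that $c'\le\alpha c$ and $x'\ge x$.

Any continuation that is possible from a value is also possible from a larger one. We call a traversal *lossless* if $z=x+w_e$. A *loop* is a lossless repetition of a simple cycle of positive total weight.

**Lemma 4.** *For every run there is a run to the same node, with no greater cost and no smaller last value, that consists of at most $2mn^2$ single arcs and at most $2m^2$ loops. It traverses at most $3nM$ arcs in total.*

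*Proof.* Among the runs that meet the requirements on node, cost and value, call those with the fewest arcs *minimal*. In a minimal run the values at successive visits to a node strictly increase, since otherwise the part between two visits could be cut out. This gives the bound $n(2M+1)\le3nM$.

Take a minimal run and choose each value as large as its arc permits. Mark the first and the last traversal of every arc $e$, and let $\underline z_e$ and $\overline z_e$ be the values after them. An unmarked traversal of $e$ ends below $\overline z_e\le\kappa_e$, so it is lossless.

Let $\pi$ be a maximal segment of unmarked traversals. Let $\pi'$ be any walk with the same endpoints and the same multiset of arcs. Assign *nominal* values along $\pi'$ by adding weights to the value at the start of $\pi$. We claim that the nominal value after each arc $e$ lies in $[\underline z_e,\overline z_e]$, so that $\pi'$ can replace $\pi$.

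To prove the claim, follow $\pi'$ while holding a valid run whose last value $x$ is at least the nominal value. Initially we hold the part of the original run before $\pi$. At an arc $e$, put $z=x+w_e$ and distinguish three cases.

- If $z>\overline z_e$, traverse $e$ to the value $\overline z_e$. Finish with the part of the original run after its last traversal of $e$.
- If $z<\underline z_e$, replace the held run by the original run up to and including its first traversal of $e$. Continue along $\pi'$.
- Otherwise, traverse $e$ to the value $z$ and continue along $\pi'$.

If the end of $\pi'$ is reached, append the part of the original run after $\pi$.

The result is a valid run with the original last value. It consists of a prefix of the original run before $\pi$, a contiguous part of $\pi'$, and a suffix of the original run after $\pi$. If either of the first two cases ever occurs, its arcs form a proper sub-multiset of the original arcs, which contradicts minimality. So only the third case occurs, and the claim follows.

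We now choose $\pi'$. Cut $\pi$ at its first visit to each node, and erase the cycles within each piece. This leaves a walk with at most $n(n-1)$ arcs that visits all nodes of $\pi$. The erased arcs form an integer circulation, which is a sum of at most $m$ simple cycles with multiplicities. Insert each cycle, with its multiplicity, at one of its nodes.

Do this for each of the fewer than $2m$ segments. The new run is again minimal, so every inserted cycle has positive weight. □

**Lemma 5.** *A $(1+\varepsilon)^2$-cover of a counter network can be computed in time polynomial in $n$, $m$, $\log M$, $\log C$ and $1/\varepsilon$, provided the weights lie in $[-M,M]$. The cover has $O(\varepsilon^{-1}\log(nMC))$ runs per node, each of cost at most $6nMC$.*

*Proof.* Put
$$P=2mn^2+2m^2\left(\lceil\log_{4/3}2M\rceil+1\right),\qquad \gamma=\frac{\varepsilon}{2(P+n)},$$
so that $(1+\gamma)^{P+n}\le1+\varepsilon$. Let $J$ be the set of powers of two in $[1,2M]$.

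The *cost classes* are $\{0\}$ and the intervals $[(1+\gamma)^i,(1+\gamma)^{i+1})$. To *trim* a set of labels, keep one label of largest value for each node and class. This loses a factor of at most $1+\gamma$ in cost and nothing in value. To *extend* a set of labels, add all one-arc continuations, each with the largest permitted value.

*Finding cycles.* The procedure CYCLES$(v,x,\delta)$ lowers every $\kappa_e$ by $\delta$. It starts from the label $(v,0,x)$, extends and trims $n$ times, and returns the labels $(v,c',x')$ with $x'>x$.

A returned run remains valid in the original network when all its values are raised by the same integer in $[0,\delta]$. From any value $z\ge x$ it therefore leads to $\min(z,x+\delta)+x'-x$. Starting from $x$, $j$ repetitions lead to the value
$$\min\{x+j(x'-x),\;x'+\delta\}. \tag{4}$$

*Algorithm.* Begin with the label of the empty run and perform $P$ rounds. In a round, consider every current label $(v,c,x)$, every $\delta\in J\cup\{0\}$, every $j\in J$ and every output $(v,c',x')$ of CYCLES$(v,x,\delta)$. Add the label with node $v$, cost $c+jc'$ and value (4). Also extend the current labels, and then trim.

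Every label belongs to a valid run. Costs never exceed $2PnMC$, so the number of classes and the running time are polynomial.

*Analysis.* Follow a run from Lemma 4. After $i$ rounds we will hold a label at the current node whose value is at least that of the run. Its cost will be at most $(1+\gamma)^{n+i}$ times the cost of the part followed so far. A single arc takes one round.

Consider a loop that repeats a cycle $Z$ of weight $w>0$ and cost $c_Z$, and leads from the value $x^*$ to $y^*$. Let $x\ge x^*$ be the held value. If $x\ge y^*$, nothing is needed. Otherwise put $L=\lceil(y^*-x)/w\rceil$. This is at most $2M$, and at most the number of repetitions still to be followed.

If $L=1$, then $Z$ leads from $x$ to $y^*$. The choice $\delta=0$, $j=1$ then completes the loop.

If $L\ge2$, let $j$ be the largest power of two with $2j\le L$. Choose $\delta\in J\cup\{0\}$ with $(j-1)w\le\delta\le2(j-1)w$. Then
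$$x^*\le x\le x+\delta\le x+(L-2)w<y^*-w.$$
The cycle $Z$ can be traversed losslessly from $x^*$ and from $y^*-w$, and hence from both $x$ and $x+\delta$. So it leads from $x$ to $x+w$ in the lowered network. It follows that CYCLES returns a label with $x'\ge x+w$ and $c'\le(1+\gamma)^nc_Z$.

The value (4) is then at least $x+jw$, so one round follows $j>L/4$ repetitions. The whole loop takes at most $\lceil\log_{4/3}2M\rceil+1$ rounds. Thus $P$ rounds produce a $(1+\varepsilon)$-cover.

The runs of Lemma 4 cost at most $3nMC$, so labels costing more than $6nMC$ can be dropped. A last trimming, with $\varepsilon$ in place of $\gamma$, gives the stated number of labels. □

### 3.4. The Approximation Scheme

*Proof of Theorem 2.* Apply Lemmas 2 and 3, with $M$ the largest length or capacity. We obtain a stack network of size $|A|\mu^{O(k)}$ and height $H\le2k+3$.

A *block of height $h$* is a run that starts with a push from height $h-1$, stays at height at least $h$ afterwards, and ends at height $h$. It does not touch the lowest $h-1$ entries. Its effect is therefore described by its first and last nodes, its cost, and the tag and value of the entry it leaves on top. Complete runs are the blocks of height 1 that end at the destination.

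After its first push, a block of height $h$ is a sequence of steps, each consisting of a block of height $h+1$ followed by a merge. Hence the blocks of height $h$ from a given node $v$ correspond to the nonempty runs of the following counter network.

- Its nodes are a start node, with start value 0, and the pairs consisting of a node of height $h$ and a tag.
- Each push of a value $b$ from $v$ gives an arc out of the start node, with weight $b$, window $[b,b]$ and the cost of the push.
- Each block of height $h+1$, together with a compatible merge, gives an arc. Its weight is the value of the block, its window is that of the merge, and its cost is the sum of their costs.

We compute covers of these networks for $h=H,H-1,\dots,1$ by Lemma 5, with accuracy $\varepsilon'=\varepsilon/(4H)$. At height $h$ we use only the blocks in the covers already found for height $h+1$.

Replacing a block by its representative does not decrease the weight of the arc, so runs stay valid. Each height therefore loses a factor of at most $(1+\varepsilon')^2$ in cost. At height 1 we find a complete run if one exists, and its cost is within $(1+\varepsilon')^{2H}\le1+\varepsilon$ of the minimum.

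From one height to the next, Lemma 5 multiplies the cost bound by $O(nM)$. The logarithms of all costs therefore stay polynomially bounded. The size of a cover depends on the previous cover only through this logarithm. So every counter network has size bounded by one fixed polynomial in $|A|$, $\mu^k$, $\beta$ and $1/\varepsilon$, and the total time is
$$\left(|A|\,\mu^k\beta/\varepsilon\right)^{O(1)}.$$

Each label records how it was formed by concatenation and repetition, and these records describe the arcs of the complete run. Taking the largest permitted value at every merge gives a valid run on these arcs. The conversions in Lemmas 3 and 2 then produce the drive modes and purchases, one step at a time.

The resulting plan is feasible, and its cost is within $(1+\varepsilon)^4$ of that of any feasible plan. Replacing $\varepsilon$ by $\varepsilon/8$ proves (b).

For (a), set all costs to zero, take $\varepsilon=1$ and use the menus $B_f=\{0,Q_f\}$. The feasibility statements in Lemma 2 require only that purchases can be rounded up to the menu, so they still hold. Now $\mu=2$, and the time is $2^{O(k)}(\beta|A|)^{O(1)}$. □

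## 4. Conclusion

Under uniform rates, the second energy source makes the minimum cost path problem NP-hard, but no fixed number of further sources takes it beyond the reach of an FPTAS. The reason is that the energy that expires first can always be spent first, and this makes the tanks behave like a stack.

The use of average rates is essential to this conclusion. With five tanks, an arbitrarily small dependence of the rates on the road makes feasibility undecidable. In that model there is no computable bound on the number of times a trip must revisit a node.

Three questions remain. We have not settled the road-dependent problem for fewer than five tanks. Theorem 2 does not cover regenerative braking or charging the battery from the engine. Finally, the degree of our polynomial is high, and we have not tested whether the stack representation leads to a practical algorithm.

## Appendix: Long Non-Simple Paths

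Take two empty tanks, each with integer capacity $Q$ and rate 1. The origin $s$ sells only the first fuel, and a node $v$ sells only the second. The arcs $(s,v)$, $(v,s)$ and $(s,t)$ have lengths $Q$, $Q-1$ and $2Q$.

The vehicle first leaves $s$ with at most $Q$ miles on board. A round trip through $v$ adds at most $2Q$ miles and uses $2Q-1$, so it gains at most one mile. This gain is achieved by always spending first the fuel that is sold at the next stop. Hence $t$ is reachable, but only after at least $Q$ round trips.

The number of revisits can thus be exponential in the input length, even on three nodes. In particular, making $|N|$ copies of each node, as suggested in the appendix of Arslan et al. (2015), does not suffice in the worst case.
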